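# Well-rounding convex bodies without rapid mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K\subseteq\mathbb R^n$ be a convex body given by a weak membership oracle, together with concentric inner and outer balls. We give a short proof of the theorem of Faigle, Gademann and Kern that $K$ can be well-rounded by a simplex in random polynomial time. For $0<\varepsilon<1$, the algorithm returns a simplex $S\subseteq K$ such that, with probability at least $1-\varepsilon$,
$$K\subseteq(n+3)*S,$$
where $(n+3)*S$ is the dilate of $S$ by the factor $n+3$ about its center of gravity. It takes time polynomial in the size of $K$ and in $\log(1/\varepsilon)$. The proof needs no sampling theorem, isoperimetric inequality or optimization subroutine.

## 1. Introduction

Many algorithms for convex bodies begin by placing the body between two homothetic copies of a simple set. Faigle, Gademann and Kern [4] showed that this can be done with simplices by random walks alone, without the ellipsoid method. Their algorithm generates almost uniformly distributed points, and much of its analysis goes into proving that they are almost uniform. In the present paper we show that uniform points are not needed. It is enough to know that a certain walk drifts away from its starting point, and this is much easier to prove.

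We first fix the model, which is that of [4]. Let $B_r$ be the closed Euclidean ball of radius $r$ about the origin. The compact convex set $K\subseteq\mathbb R^n$ comes with a *certificate*, consisting of rational $a\in\mathbb R^n$ and $\rho,R>0$ such that
$$a+B_\rho\subseteq K\subseteq a+B_R.$$
The *size* $\langle K\rangle$ is the total bit length of $a,\rho,R$. A *weak membership oracle* (WMO) receives a rational point $x$ and a rational error parameter $\eta>0$. It must accept if $x+B_\eta\subseteq K$ and must reject if $x+B_\eta$ misses $K$. On other inputs its answer is arbitrary. A call takes time polynomial in $\langle K\rangle$ and the length of the query. As in [4], the answer is regarded as a function of the query (but see Remark (i) in Section 4).

**Theorem 1.1** (Faigle, Gademann and Kern [4, Theorem 1.4]). *Let $K$ be given by a WMO with certificate, and let $\varepsilon>0$. In time polynomial in $\langle K\rangle$ and $1/\varepsilon$, a randomized algorithm finds a vector $b$ and a simplex $\Delta$ with center of gravity $0$ that satisfy, with probability at least $1-\varepsilon$,*
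$$b+\Delta\subseteq K\qquad\text{and}\qquad \operatorname{vol}\bigl(K\setminus(b+(n+3)\Delta)\bigr)\le\varepsilon\operatorname{vol}K.$$

We prove it in the following stronger form, in which no part of $K$ is left out.

**Theorem 1.2.** *Let $K$ be given by a WMO with certificate, and let $0<\varepsilon<1$. In time polynomial in $\langle K\rangle$ and $\log(1/\varepsilon)$, a randomized algorithm finds a vector $b$ and a simplex $\Delta$ with center of gravity $0$ such that $b+\Delta\subseteq K$ always holds and, with probability at least $1-\varepsilon$,*
$$K\subseteq b+(n+3)\Delta.$$

Like [4], we enlarge an inscribed simplex by exchanging one vertex at a time. This procedure goes back to Lenstra [10]; see also Applegate and Kannan [1]. The difficulty lies in finding the new vertex from membership queries.

In [4] it is found by sampling. That proof rests on the isoperimetric inequality and the conductance theorem of Lovász and Simonovits [12], a concatenation of Markov chains, and the Brunn–Minkowski theorem. Alternatively, one can optimize a linear function over $K$ (cf. [4, Section 5, Remark (iii)]). This route also gives the conclusion of Theorem 1.2, even deterministically, so our contribution is the proof and not the stronger statement. It requires, however, a reduction of optimization to membership. The standard reductions either construct approximate separating hyperplanes and pass them to a cutting plane method [5, 9], or rely again on a rapidly mixing walk [6].

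Our proof replaces these tools by one observation. Describe points by integer weights on the vertices of the current simplex. The weight vectors that describe points of $K$ lie in a convex cone, which is mapped into itself by adding any of its members. If a good new vertex exists, one of these translations expands the reversible measure of a suitably biased walk. By the triangle inequality, the transition operator then has norm less than $1$, and this forces the walk to find a good new vertex. Apart from elementary convexity, we use only the formula $\|P\|=\sup_{\|f\|=1}|\langle f,Pf\rangle|$ for a bounded self-adjoint operator.

Two earlier works are close to this argument. Kannan, Mount and Tayur [7] used random walk sampling to minimize a linear function over an up-monotone convex set. Zhang, Liang and Charikar [13] studied hitting times in place of mixing times for Langevin dynamics, and bounded a restricted Cheeger constant by moving sets along a vector field [13, Lemma 1]. Our translation is a discrete counterpart of that device. The link between expansion and operator norm below $1$ is due to Kesten [8] and Dodziuk [3], and estimating a Dirichlet form along paths is standard [2].

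Section 2 contains the estimate for the walk, and Section 3 describes the set on which it runs. Theorem 1.2 is proved in Section 4.

## 2. Escaping Markov chains

Let $d:=n+1$, let $e_0,\dots,e_n$ be the unit vectors of $\mathbb R^d$, and write $s(z):=z_0+\dots+z_n$. Call a set $V\subseteq\mathbb Z^d$ *increasing* if $V+e_j\subseteq V$ for all $j$.

**Definition.** Let $V$ be an increasing set containing $0$, let $m\ge2d$ be an integer, and put $\alpha:=1-\frac1{2m}$. The *biased walk* $Z_0,Z_1,\dots$ on $V$ starts at $Z_0=0$. Its transition probabilities are
$$P(z,z+e_j)=\frac\alpha m,\qquad\quad P(z,z-e_j)=\frac1m\quad\text{if }z-e_j\in V,$$
and with the remaining probability it stays at $z$.

This is a Metropolis chain with a slight preference for small $s$. The upward moves are essential. For example, in $V=\{z\in\mathbb Z^2\mid 2z_0+z_1\ge0\}$ no downward move from $0$ is possible, but one step up and two steps down lead to $y=(1,-2)$, where $s(y)<0$. The following result shows that the walk profits from such a vector $y$ without knowing it.

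**Theorem 2.1.** *Suppose that some $y\in\mathbb Z^d$ satisfies*
$$V+y\subseteq V,\qquad s(y)<0,\qquad\|y\|_1\le m.\tag{2.1}$$
*Then the biased walk on $V$ satisfies, for all $t\ge0$,*
$$\operatorname{Prob}\bigl(s(Z_t)\ge0\bigr)\le(2t+1)^{d/2}\,e^{-t/(32m^5)}.$$

**Proof.** Let $\pi(z):=\alpha^{s(z)}$. Norms and inner products of real functions on $V$ are taken in $\ell^2(V,\pi)$. For every edge $\{z,z'\}$, that is, every pair of points of $V$ at distance $1$, we have
$$\pi(z)P(z,z')=\tfrac1m\min(\pi(z),\pi(z')).$$
So the chain is reversible, $P$ is a self-adjoint contraction, and
$$\mathcal E(f):=\|f\|^2-\langle f,Pf\rangle=\frac1m\sum_{\text{edges }\{z,z'\}}\min(\pi(z),\pi(z'))\,\bigl(f(z)-f(z')\bigr)^2.\tag{2.2}$$

Choose a lattice path $0=y^0,y^1,\dots,y^k=y$ of length $k=\|y\|_1\le m$ that makes *all its upward steps first*. Each $y^l$ satisfies $y^l\ge0$ or $y^l\ge y$ coordinatewise. Hence $V+y^l\subseteq V$, and for $f\in\ell^2(V,\pi)$ we can define $f_l(z):=f(z+y^l)$ on $V$.

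We have $\pi(z+y^l)\ge\alpha^m\pi(z)\ge\frac12\pi(z)$. For fixed $l$, the edges $\{z+y^{l-1},z+y^l\}$ with $z\in V$ are distinct. Thus (2.2) gives
$$\|f_l-f_{l-1}\|^2\le2m\,\mathcal E(f).$$
On the other hand, $s(y)\le-1$ implies $\pi(z)\le\alpha\,\pi(z+y)$, so that $\|f_k\|\le\sqrt\alpha\,\|f\|\le(1-\frac1{4m})\|f\|$. By the triangle inequality,
$$\frac{\|f\|}{4m}\le\|f_0\|-\|f_k\|\le\sum_{l=1}^k\|f_l-f_{l-1}\|\le m\sqrt{2m\,\mathcal E(f)}.$$
Therefore $\mathcal E(f)\ge\gamma\|f\|^2$ for all $f$, where $\gamma:=1/(32m^5)$. It follows that $|\langle f,Pf\rangle|\le\langle|f|,P|f|\rangle\le(1-\gamma)\|f\|^2$, and so $\|P\|\le1-\gamma$.

Finally, let $g$ be the indicator function of $\{z\in V\mid s(z)\ge0,\ \|z\|_\infty\le t\}$. On this set $\pi\le1$, so $\|g\|^2\le(2t+1)^d$. Since $\|Z_t\|_\infty\le t$ and $\pi(0)=1$,
$$\operatorname{Prob}\bigl(s(Z_t)\ge0\bigr)=(P^tg)(0)\le\|P^tg\|\le e^{-\gamma t}(2t+1)^{d/2}.\qquad\square$$

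## 3. Weak lattice cones

Let $S=\operatorname{conv}(v_0,\dots,v_n)$ be a full-dimensional rational simplex, and let $\delta>0$ be a rational number such that
$$v_j+B_{2\delta}\subseteq K\qquad(j=0,\dots,n).\tag{3.1}$$
Let $\lambda_0(x),\dots,\lambda_n(x)$ be the barycentric coordinates of $x$ with respect to $S$. Replacing $v_i$ by $x$ multiplies the height over the opposite facet, and hence the volume, by $|\lambda_i(x)|$. All coordinates of the center of gravity equal $1/d$, so the dilate of $S$ by $n+3$ about this point is
$$(n+3)*S=\bigl\{x\bigm|\lambda_j(x)\ge-1-\tfrac1d\text{ for all }j\bigr\}.\tag{3.2}$$

Fix an index $i$. We look for a point of $K$ with $\lambda_i\le-1-\frac1{2d}$, and we choose coordinates in which this condition reads $s\le0$. Put
$$p:=2d+1,\qquad q:=4d+1,\qquad\omega_i:=p,\qquad\omega_j:=q\quad(j\ne i).$$
For $z\in\mathbb R^d$, place the mass $\omega_jz_j$ at $v_j$, and let
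$$M(z):=\sum_j\omega_jz_j,\qquad X(z):=\sum_j\omega_jz_jv_j.$$
If $M(z)>0$, the center of mass $x(z):=X(z)/M(z)$ has barycentric coordinates $\lambda_j=\omega_jz_j/M(z)$. Hence
$$s(z)=M(z)\Bigl(\frac{\lambda_i}p+\frac{1-\lambda_i}q\Bigr)=\frac{M(z)}{pq}\,\bigl(2d\,\lambda_i+2d+1\bigr).\tag{3.3}$$

By convexity, $\sigma K+\tau K=(\sigma+\tau)K$ for $\sigma,\tau\ge0$. Thus
$$C:=\{w\in\mathbb R^d\mid M(w)\ge0,\ X(w)\in M(w)K\}$$
is a convex cone containing all nonnegative vectors. The oracle gives us the following approximation to its lattice points.

**Definition.** The *weak lattice cone* $V_i$ consists of $0$ and all $z\in\mathbb Z^d$ with $M(z)>0$ for which the WMO accepts $x(z)$ with error parameter $\delta/M(z)$.

**Lemma 3.1.** *Let $z\in V_i$, $w\in C\cap\mathbb Z^d$ and $0\le j\le n$. Then $z':=z+w+e_j$ satisfies*
$$M(z')>0\qquad\text{and}\qquad x(z')+B_{\delta/M(z')}\subseteq K.$$
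*In particular, $z'\in V_i$, and $V_i$ is increasing.*

**Proof.** Since $z$ is zero or accepted, we have $M(z)\ge0$ and $X(z)\in M(z)K+B_\delta$. Hence $M(z')\ge\omega_j\ge1$, and by (3.1),
$$X(z')+B_\delta\subseteq M(z)K+M(w)K+\omega_j(v_j+B_{2\delta})\subseteq M(z')K.$$
Dividing by $M(z')$ gives the stated inclusion, which forces the oracle to accept. The case $w=0$ shows that $V_i$ is increasing. $\square$

**Lemma 3.2.** *Let $m\ge24d^3$. If $K\not\subseteq(n+3)*S$, then there are an index $i$ and a vector $y\in\mathbb Z^d$ satisfying (2.1) for $V=V_i$.*

**Proof.** Join the center of $S$ to a point of $K$ outside $(n+3)*S$. This segment meets the boundary of $(n+3)*S$ in a point of $K$. By (3.2), the barycentric coordinates $\lambda_j$ of that point are all at least $-1-\frac1d$, with equality for some index $i$. As they sum to $1$, we have $\sum_j|\lambda_j|\le1+2d(1+\frac1d)=2d+3$.

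With the weights $\omega_j$ belonging to this $i$, put
$$w_j:=(d+1)\,pq\,\lambda_j/\omega_j,\qquad y:=\lceil w\rceil+e_0,$$
where rounding is coordinatewise. Then $M(w)=(d+1)pq$, and $x(w)$ is the point just found. So $w\in C$, hence $\lceil w\rceil\in C$, and Lemma 3.1 gives $V_i+y\subseteq V_i$.

By (3.3), $s(w)=-(d+1)$. Therefore $s(y)<s(w)+d+1=0$. Finally, since $d\ge2$,
$$\|y\|_1\le(d+1)\bigl(q(2d+3)+1\bigr)\le\tfrac32d\cdot16d^2\le m.\qquad\square$$

## 4. Rounding by vertex exchange

We can now state the algorithm. Logarithms are to base $2$.

**Rounding algorithm**

*Input:* A WMO for $K$ with certificate $a,\rho,R$, and $0<\varepsilon<1$.

*Output:* A simplex $S\subseteq K$.

*Parameters:* Let $m$ be the least power of $2$ with $m\ge24d^3$, and let
$$N:=64m^5,\qquad H:=2dn\Bigl\lceil\log\frac{4nR}\rho\Bigr\rceil,\qquad t:=N\Bigl(d\lceil\log(dN)\rceil+\Bigl\lceil\log\frac H\varepsilon\Bigr\rceil\Bigr).$$

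*Initialization:* Let $v_0:=a$. For $j=1,\dots,n$, obtain $v_j$ from $a$ by adding $\rho/2$ to the $j$th coordinate. Let $\delta:=\rho/4$.

*Main iteration:*

1. For each $i=0,\dots,n$, run $t$ steps of the biased walk on $V_i$.
2. If every walk ends with $s(Z_t)\ge0$, output $S=\operatorname{conv}(v_0,\dots,v_n)$ and stop.
3. Otherwise take an $i$ whose walk ends with $s(Z_t)<0$, and put $z':=Z_t+e_0$. Replace $v_i$ by $x(z')$ and $\delta$ by $\delta/(2M(z'))$. Begin the next main iteration.

**Lemma 4.1.** *Condition (3.1) holds throughout, so $S\subseteq K$. There are at most $H$ main iterations.*

**Proof.** The certificate gives (3.1) at the start, and Lemma 3.1 with $w=0$ shows that step 3 preserves it. In that step $s(z')\le0$, so (3.3) gives $\lambda_i(x(z'))\le-1-\frac1{2d}$. Every exchange therefore multiplies $\operatorname{vol}S$ by at least $1+\frac1{2d}$, and $2d$ exchanges more than double it. Initially,
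$$\frac{\operatorname{vol}K}{\operatorname{vol}S}\le\frac{(2R)^n\,n!}{(\rho/2)^n}\le\Bigl(\frac{4nR}\rho\Bigr)^n.$$
Hence there are fewer than $H$ exchanges. $\square$

**Proposition 4.2.** *With probability at least $1-\varepsilon$, the output satisfies $K\subseteq(n+3)*S$.*

**Proof.** Condition on the history up to the start of a main iteration in which $K\not\subseteq(n+3)*S$. By Lemmas 3.1 and 3.2, Theorem 2.1 applies to one of the sets $V_i$. We have $2t+1\le dN+2t\le dN\,e^{2t/(dN)}$. So the probability of stopping in this iteration is at most
$$(2t+1)^{d/2}e^{-2t/N}\le(dN)^{d/2}e^{-t/N}\le\varepsilon/H.$$
Summing over at most $H$ iterations proves the claim. $\square$

**Proof of Theorem 1.2.** Let $b$ be the center of gravity of the output $S$, and let $\Delta:=S-b$. Lemma 4.1 and Proposition 4.2 give the two inclusions, and only the time bound remains.

The walks make at most $Hdt$ steps in total, which is polynomial in $\langle K\rangle$ and $\log(1/\varepsilon)$. A step proposes one move and needs at most one oracle call. Its probabilities are multiples of $1/(2m^2)$, so it can be simulated exactly with $\log(2m^2)$ fair coins.

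Every lattice point that occurs has $\|z\|_1\le t+1$, so $M(z)$ is an integer of absolute value at most $q(t+1)$. An exchange therefore multiplies a common denominator of $\delta$ and the vertex coordinates by the integer $2M(z')\le2q(t+1)$. There are fewer than $H$ exchanges, the vertices stay in $a+B_R$, and $\delta$ decreases. Hence the vertices, the queries and the error parameters all have polynomial bit length, without any rounding. $\square$

**Remarks.** (i) A random shift extends the result to oracles whose free answers may depend on earlier calls. Let $Q$ be the least power of $2$ with $Q\ge(2t+1)^dH/\varepsilon$. Before each walk, draw $\theta$ uniformly from $\{0,\frac1Q,\dots,\frac{Q-1}Q\}$. Test a state $z$ by applying the test defining $V_i$ to $u:=z+\theta e_0$, with $\delta/Q$ in place of $\delta$.

If $M(u)\ge0$ and $X(u)\in M(u)K+B_{\delta/Q}$, then for $\sigma\ge1/Q$ and $u':=u+\sigma e_0$ we have
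$$X(u')+B_{\delta/Q}\subseteq M(u)K+\sigma\omega_0(v_0+B_{2\delta})\subseteq M(u')K.$$
Taking $\sigma=1-\theta$ shows that step 3 preserves (3.1) if the new $\delta$ is $\delta/(2QM(z'))$. The inclusion also shows that, for each $z$, the oracle has a choice for at most one value of $\theta$. With probability at least $1-\varepsilon/H$, it thus has no choice for any $z$ with $\|z\|_\infty\le t$. The walk is then the biased walk on $\{z\in\mathbb Z^d\mid z+\theta e_0\in C\}$, to which Theorem 2.1 applies with the same $y\in C$. The bound on the failure probability doubles, and $\log Q$ is polynomial.

(ii) The parameters were chosen to keep the proof short, and the degree of the polynomial is large. Much faster rounding methods are known, with much longer analyses. For instance, a convex body can be put into near-isotropic position with $\widetilde O(n^3)$ membership queries [11].
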